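\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\St{\mathcal{S}}
\def\O{\mathcal{O}}
\def\one{\mathbf{1}}
\def\pw{\mathrm{pw}}
\def\ve{\varepsilon}
\def\n{\noindent}
\def\endproof{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Lattices of Stable Solutions to Quasi-Monotone Two-Point Boundary Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ordered set of linearly stable solutions to a quasi-monotone two-point boundary value problem with $N_1$ forward and $N_2$ backward equations. For bounded $C^1$ nonlinearities, which may depend on time, and for boundary data at which all solutions are nondegenerate, this set is a finite lattice. We show that every finite lattice occurs, but that this fails as soon as either $N_1$ or $N_2$ is bounded, however long the time interval. The lattice of subspaces of $\F_2^n$ requires $\min\{N_1,N_2\}\geq c\,2^n/n$, while $N_1=N_2=2^n$ is enough. Every finite distributive lattice occurs with $N_2=1$. For the lattice of subgraphs of a graph with pathwidth $w$, the least value of $N_1+N_2$ lies between $w/6$ and $w+3$. The results are applied to a class of mean field games.

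\medskip
{\footnotesize\n {\bf AMS Mathematics Subject Classification.} 34B15, 34C12, 06B15, 49N80}
\end{abstract}

\section{Introduction}
Let $N_1,N_2\geq 1$ and $N=N_1+N_2$. This paper concerns the solutions $z=(x,y):[0,T]\to\R^{N_1}\times\R^{N_2}$ of the system
\begin{equation}\label{ode}
\dot x~=~f(t,x,y),\qquad\qquad \dot y~=~g(t,x,y),
\end{equation}
subject to
\begin{equation}\label{bc}
x(0)~=~\bar x,\qquad\qquad y(T)~=~\bar y.
\end{equation}
Two hypotheses are in force throughout.
\begin{itemize}
\item[{\bf (A).}] The functions $f,g$ and their first derivatives w.r.t.\ $(x,y)$ are continuous and bounded on $[0,T]\times\R^N$.
\item[{\bf (M).}] The system is {\it quasi-monotone}: $f_i$ is nondecreasing in every component of $z$ other than $x_i$, and $g_j$ is nonincreasing in every component of $z$ other than $y_j$.
\end{itemize}
The symbol $\preceq$ denotes the componentwise order of vectors and the pointwise order of functions. We set $\one=(1,\ldots,1)$.

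Bociu, Nguyen and Roy \cite{BNR} showed that a quasi-monotone problem has a minimal solution whenever its supersolutions exist and are bounded below, which is the case under {\bf (A)}. Their motivation, coming from \cite{BN}, was the coexistence of several stable solutions in a mean field game. We ask what lies above the minimal solution. {\it Which ordered sets can be formed by the stable solutions, and how does the answer depend on the number of equations?}

\begin{definition}[Stable Solution]
Given a solution $a$ of (\ref{ode})--(\ref{bc}), consider the linearized system
\begin{equation}\label{lin}
\dot v~=~D_z(f,g)(t,a(t))\,v,\qquad v=(\xi,\eta).
\end{equation}
We call $a$ nondegenerate if $\xi(0)=0$, $\eta(T)=0$ force $v\equiv0$. In this case $v_a$ denotes the solution of (\ref{lin}) with $\xi(0)=\one$, $\eta(T)=\one$. We call $a$ stable if it is nondegenerate and $v_a\succeq0$. The ordered set of all stable solutions is denoted by $\St$.
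\end{definition}
By Lemma \ref{stab} below, this is linear stability for the usual monotone iteration. The data $(\bar x,\bar y)$ are called {\it regular} if all solutions are nondegenerate. Almost all data are regular.

\begin{definition}[Realization]
A finite lattice $L$ is realized in dimension $(N_1,N_2)$ if $\St$ is order isomorphic to $L$ for some $T>0$, some $f,g$ satisfying {\bf (A)} and {\bf (M)}, and some regular data. The least possible value of $N_1+N_2$ is denoted by $\nu(L)$.
\end{definition}

Lattices of solutions go back to Tarski \cite{Ta}, whose theorem has been applied to submodular mean field games \cite{DFFN} and to transport systems with monotone forward-backward characteristics \cite{LS}. The existence of stable solutions between ordered sub- and supersolutions is also classical \cite{Am,DH}. For scalar second order equations, Angenent, Mallet-Paret and Peletier \cite{AMP} classified the stable solutions of a singularly perturbed bistable problem, and Fiedler and Rocha \cite{FR} characterized the plane graphs that arise in planar global attractors. Our examples in dimension $(1,1)$ are close in spirit to these works.

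The inverse question has been studied for other structures. Every finite distributive lattice is a lattice of stable matchings \cite{Bl}, and in more general matching markets so is every finite lattice \cite{EF}. In the opposite direction, Aracena, Richard and Salinas \cite{ARS} restrict the fixed point lattice of a monotone Boolean network in terms of the cycles of its interaction graph. Such restrictions do not carry over to (\ref{ode})--(\ref{bc}), where a long time interval can hold any number of feedback loops and each variable can take any number of values. We are not aware of an earlier obstruction to realizing a lattice by a boundary value problem of given dimension.

\medskip
{\bf Summary of Main Results.} In Section 2 we check that, for regular data, $\St$ is a finite lattice whose least element is the minimal solution. In Section 3 we realize every finite lattice, and every finite distributive lattice with $N_2=1$. Two equations already produce all Boolean lattices. Thus neither the size nor the order dimension of $\St$ can be bounded in terms of $N$.

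Section 4 shows that the lattice nevertheless detects the number of equations. If $\St$ is the lattice of subspaces of $\F_q^n$, with $n\geq4$ and $M=(q^n-1)/(q-1)$, then
\[
\min\{N_1,N_2\}~>~\frac{M}{26\,q^2(1+\ln M)}\,,
\]
whereas $N_1=N_2=M$ is enough. A second obstruction applies to distributive lattices. For the lattice $L_G$ of subgraphs of a graph $G$, it gives $\pw(G)/6\leq\nu(L_G)\leq\pw(G)+3$, where $\pw$ is the pathwidth. These bounds do not depend on $T$ or on the size of $f,g$. In Section 5 we transfer the results to mean field games in which the players interact through their mean state and mean control.

\section{The lattice of stable solutions}
Fix a constant $\lambda$ larger than all $|\partial_{x_i}f_i|$ and $|\partial_{y_j}g_j|$. For a bounded Borel function $z=(x,y)$, define $\Phi(z)=(\tilde x,\tilde y)$ by
\begin{equation}\label{Phi}
\begin{aligned}
\dot{\tilde x}+\lambda\tilde x&~=~\lambda x+f(t,z),&\qquad \tilde x(0)&=\bar x,\\
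-\dot{\tilde y}+\lambda\tilde y&~=~\lambda y-g(t,z),&\qquad \tilde y(T)&=\bar y.
\end{aligned}
\end{equation}
The map $\Phi$ preserves the order and sends bounded families to equi-Lipschitz ones. Its fixed points are the solutions of (\ref{ode})--(\ref{bc}). A bounded Borel function $w$ is called an {\it upper function} if $\Phi(w)\preceq w$. We write $\Phi_\sigma$ for the map with data $(\bar x+\sigma\one,\bar y+\sigma\one)$. It increases with $\sigma$.

The shooting map $z(0)\mapsto(x(0),y(T))$ is $C^1$ and differs from the identity by a bounded function. Regular data are precisely its regular values, so they have full measure by Sard's theorem. For such data there are finitely many solutions. Each solution $a$ continues to a locally unique $C^1$ branch $a^\sigma$ of fixed points of $\Phi_\sigma$, with derivative $v_a$ at $\sigma=0$.

Two symmetries preserve {\bf (A)}, {\bf (M)}, regularity and stability. The change $z\mapsto-z$ reverses the order, so that every statement has a {\it dual}. The {\it time reversal} $t\mapsto T-t$ keeps the order and exchanges the roles of $x$ and $y$.

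\begin{lemma}\label{stab}
A solution $a$ is stable if and only if $D\Phi(a)$ has spectral radius $<1$ on $C([0,T],\R^N)$. In this case all components of $v_a$ are strictly positive, and $a^{-\delta}\preceq a$ for small $\delta>0$.
\end{lemma}
{\bf Proof.} The operator $\mathcal K=D\Phi(a)$ is positive. The problem (\ref{lin}) with zero data reads $v=\mathcal Kv$. With data $\one$ it reads $v=\mathcal Kv+h$, where $h(t)=(e^{-\lambda t}\one,e^{-\lambda(T-t)}\one)$. If the spectral radius is $<1$, then $a$ is nondegenerate and $v_a=\sum_{k\geq0}\mathcal K^kh\succeq0$. Conversely, $v_a\succeq 0$ gives $v_a\succeq h$ and $\mathcal Kv_a=v_a-h\preceq\theta v_a$ for some $\theta<1$. Hence $\|\mathcal K\|\leq\theta$ in the sup norm weighted by $v_a$. Finally, $a^{-\delta}=a-\delta v_a+o(\delta)$.
\endproof

The next lemma allows us to glue different solutions at an intermediate time.

\begin{lemma}\label{glue}
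Let each of $z^\flat,z^\sharp$ be the pointwise minimum of finitely many solutions. Assume that, at some $\tau\in[0,T]$,
\begin{equation}\label{match}
x^\flat(\tau)~\preceq~x^\sharp(\tau),\qquad\qquad y^\flat(\tau)~\succeq~y^\sharp(\tau).
\end{equation}
Set $w=z^\flat$ on $[0,\tau]$ and $w=z^\sharp$ on $(\tau,T]$. Then $\Phi(w)\preceq z^\flat$ on $[0,\tau]$ and $\Phi(w)\preceq z^\sharp$ on $[\tau,T]$. In particular, $w$ is an upper function.
\end{lemma}
{\bf Proof.} By {\bf (M)}, a finite minimum of solutions is a Lipschitz function satisfying $\dot x\succeq f(t,z)$ and $\dot y\preceq g(t,z)$ a.e.; see \cite[Lemma 2.1]{BNR}. Let $\Phi(w)=(\tilde x,\tilde y)$. Then $e^{\lambda t}(\tilde x-x^\flat)$ is nonincreasing on $[0,\tau]$ and vanishes at $0$. By (\ref{match}) it follows that $\tilde x(\tau)\preceq x^\sharp(\tau)$. Since $e^{\lambda t}(\tilde x-x^\sharp)$ is nonincreasing on $[\tau,T]$, this proves the claim for $\tilde x$. For $\tilde y$ one argues in the same way, backward from $T$.
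\endproof

\begin{lemma}\label{between}
Let the data be regular, and let $w^-$ be a bounded Borel function with $w^-\preceq\Phi_{-\delta}(w^-)$ for some $\delta>0$. Then there exists $e\in\St$ such that
\[
\Phi_{-\delta}(w^-)~\preceq~e~\preceq~\Phi(w^+)\qquad\hbox{for every upper function } w^+\succeq w^-.
\]
\end{lemma}
{\bf Proof.} Let $C$ bound $|f|$ and $|g|$. For $C'$ large, $\big(\bar x+(C'+Ct)\one,\ \bar y+(C'+C(T-t))\one\big)$ is an upper function above $w^-$. For $\sigma\in[-\delta,0)$, the iterates $\Phi_\sigma^k(w^-)$, $k\geq1$, increase with $k$ and $\sigma$, and they lie below $\Phi(w^+)$ for every $w^+$ as in the statement. As $k\to\infty$ they converge uniformly to a fixed point $e_\sigma$ of $\Phi_\sigma$. As $\sigma\uparrow0$, the functions $e_\sigma$ increase to a solution $e$. By local uniqueness, $e_\sigma=e^\sigma$ for $\sigma$ near $0$. Hence $v_e\succeq0$.
\endproof

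\begin{theorem}\label{lattice}
Assume {\bf (A)} and {\bf (M)}, and let the data be regular. Then $\St$ is a finite lattice, and its least element is the minimal solution. For $a,b\in\St$, the join $a\vee b$ lies below every upper function that lies above $a$ and $b$.
\end{theorem}
{\bf Proof.} With $w^-=\big(\bar x-(1+Ct)\one,\ \bar y-(1+C(T-t))\one\big)$ and $\delta=1$, Lemma \ref{between} gives a stable solution below all solutions. Next take $w^-=\max\{a^{-\delta},b^{-\delta}\}$ with $\delta$ small. We obtain $e\in\St$ which is above $a^{-\delta},b^{-\delta}$ and below every upper function dominating $a,b$. Since $\St$ is finite, the same $e$ occurs along a sequence $\delta\to0$. Thus $e\succeq a,b$, and $e=a\vee b$. Meets exist by duality.
\endproof

\section{Realization of finite lattices}
Our examples come from a discrete version of (\ref{ode})--(\ref{bc}), in which one variable changes at a time.

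\begin{definition}[Network]
A network has $N_1$ forward wires $x_i$, $N_2$ backward wires $y_j$, and gates $k=1,\ldots,K$. Gate $k$ is attached to one wire and carries a bounded nondecreasing function $F_k:\Z^N\to\{0,1,2,\ldots\}$. A steady state is a sequence $z^0,\ldots,z^K\in\Z^N$ with $x^0=0$ and $y^K=0$, such that for each $k$
\[
x_i^k=F_k(z^{k-1})~\hbox{ if gate $k$ is attached to $x_i$},\qquad
y_j^{k-1}=F_k(z^k)~\hbox{ if it is attached to $y_j$},
\]
and all other components of $z^{k-1}$ and $z^k$ agree. Steady states are ordered componentwise.
\end{definition}
Gates are written as $x_i\leftarrow F$ or $y_j\leftarrow F$. A function given only on a finite box is extended to $\Z^N$ by truncating its arguments. A gate is {\it additive} if $F(z)=\sum_{r=1}^N\phi_r(z_r)$, with $\phi_r:\Z\to\Z$ bounded and nondecreasing.

\begin{lemma}\label{add}
For every network there is one with the same wires and only additive gates, whose ordered set of steady states is isomorphic to the original one.
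\end{lemma}
{\bf Proof.} Let all gates take values in $\{0,\ldots,R\}$. Consider a gate $F(s,w)$, where $s$ is the input on its own wire and $w$ lists the other $N-1$ inputs. Fix $i\geq0$ and $c\in\{0,\ldots,R\}^{N-1}$. The two additive gates
\[
s~\leftarrow~Ns+\#\{r:w_r\geq c_r\},\qquad\qquad s~\leftarrow~\lfloor s/N\rfloor+1_{\{s=Ni+N-1\}},
\]
applied in the direction of the wire, raise $s$ from $i$ to $i+1$ if $w\succeq c$, and have no other effect. Repeating this with $i,i+1,\ldots,v-1$ performs the operation
\[
\hbox{if }(s,w)\succeq(i,c),\hbox{ replace $s$ by }\max\{s,v\}.
\]
Apply this operation for every $(i,c)\in\{0,\ldots,R\}^N$, with $v=R+1+F(i,c)$, in order of nonincreasing $v$. The first operation that is triggered produces $R+1+F(s,w)$, and the later ones change nothing. A last gate subtracts $R+1$ and truncates to $\{0,\ldots,R\}$.

Replace each gate by such a string. The intermediate values are nondecreasing functions of $(s,w)$, so the steady states and their order are unchanged.
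\endproof

\begin{theorem}\label{net}
For every network there exist smooth $f,g$, satisfying {\bf (A)} and {\bf (M)} in the same dimension $(N_1,N_2)$, such that $\St$ is isomorphic to the set of steady states for all data in $[-\frac18,\frac18]^N$. In particular, this set is realized in dimension $(N_1,N_2)$.
\end{theorem}
{\bf Proof.} {\bf 1.} By Lemma \ref{add} we can assume $F_k(z)=\sum_r\phi_{k,r}(z_r)$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(-1,1)$. For $0<\ve\leq1/8$, extend each $\phi=\phi_{k,r}$ to $\R$ by
\[
\phi(s)~=~\phi(m)+\big(\phi(m+1)-\phi(m)\big)\,\chi\Big(\frac{s-m-1/2}{\ve}\Big),\qquad s\in[m,m+1],\quad m\in\Z.
\]
Call $s$ {\it critical} if $\mathrm{dist}(s,\Z+\frac12)\leq\ve$. At a noncritical point, $\phi'=0$ and $\phi$ equals its value at the nearest integer. If $\mathrm{dist}(\phi(s),\Z)\geq\frac1{4N}$, the corresponding value of $\chi$ lies in a compact subset of $(0,1)$ independent of $\ve$. We can thus fix $\ve$ so small that, for all the functions $\phi_{k,r}$,
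\begin{equation}\label{steep}
\mathrm{dist}(\phi(s),\Z)\geq\frac1{4N}\qquad\Longrightarrow\qquad s\hbox{ is critical and }\phi'(s)\geq2.
\end{equation}

\n{\bf 2.} Choose $\rho$ with $\sum_r\sup|\phi_{k,r}|\leq\rho-1$ for all $k$, and set $\gamma=1/(8\rho)$ and $T=2K$. Let $\zeta$ be smooth and nondecreasing on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. On the interval $[2k-2,2k]$, only the variable attached to gate $k$ will move.

Suppose this variable is $x_i$. On the first half of the interval, with local time $t\in[0,1]$, let $x_i$ follow the scalar vector field that generates the diffeomorphisms
\[
s~\mapsto~(1-\zeta(t))\,s+\zeta(t)\big(\phi_{k,i}(s)+\gamma s\big).
\]
These map $[-\rho,\rho]$ into itself, and we cut off the field outside a neighborhood of that interval. On the second half, again in local time, let $\dot x_i=\dot\zeta(t)\sum_{r\neq i}\phi_{k,r}(z_r)$. For a gate attached to a backward wire, use the same equations with time reversed. The resulting $f,g$ are smooth and satisfy {\bf (A)} and {\bf (M)}.

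Take data in $[-\frac18,\frac18]^N$. Let $u_k$ be the output of gate $k$, let $u_{k,1},\ldots,u_{k,N}$ be its inputs, and let $u_k^-$ be the input on its own wire. Each input is a boundary value or the output of a gate. By induction along each wire, all these values lie in $[-\rho,\rho]$, and the boundary value problem is equivalent to
\begin{equation}\label{fin}
u_k~=~\sum_{r=1}^N\phi_{k,r}(u_{k,r})+\gamma u_k^-,\qquad k=1,\ldots,K.
\end{equation}
Note that $|\gamma u_k^-|\leq1/8$, and that the boundary values are not critical.

\medskip
\n{\bf 3.} Consider a solution with no critical output. By (\ref{fin}), rounding to the nearest integers gives a steady state. Conversely, a steady state with outputs $m_k$ comes from exactly one such solution, found by solving $u_k=m_k+\gamma u_k^-$ recursively along each wire. Along this solution the system (\ref{lin}) is diagonal. Hence it is stable.

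If two such solutions are ordered, so are their roundings. If two steady states are ordered, then on each wire the two solutions solve scalar equations with ordered forcing terms and the same boundary value. Hence they are ordered as well.

\medskip
\n{\bf 4.} It remains to show that a stable solution $a$ has no critical output. Let $v_k>0$ be the component of $v_a$ corresponding to the output $u_k$. If there are critical outputs, choose one, $u_k$, for which $v_k$ is smallest. The sum in (\ref{fin}) is then at distance at least $1/4$ from $\Z$. By (\ref{steep}), some input $u_{k,r}$ is a critical output $u_l$, with $\phi_{k,r}'(u_l)\geq2$. In the linearization of (\ref{fin}) all terms are nonnegative, so $v_k\geq2v_l$. This contradicts the choice of $k$.

The last assertion follows because $[-\frac18,\frac18]^N$ contains regular data.
\endproof

We recall some notions from order and graph theory (see \cite{Tr} for the former). The {\it order dimension} of $L$ is the least $d\geq1$ for which $L$ embeds in $\Z^d$ as an ordered set. By Birkhoff's theorem, every finite distributive lattice is the lattice $\O(P)$ of down-sets of a finite poset $P$. The {\it pathwidth} $\pw(\Gamma)$ of a graph is the least $w$ for which one can assign compact intervals to the vertices, so that adjacent vertices have intersecting intervals and no point lies in more than $w+1$ of them.

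\begin{theorem}\label{real}
\begin{itemize}
\item[(i).] A finite lattice of order dimension $d$ is realized in dimension $(d,d)$.
\item[(ii).] Let a nonempty finite poset $P$ be partitioned into chains $C_1,\ldots,C_m$. Let $\Gamma$ be the graph on $\{1,\ldots,m\}$ in which $j\neq k$ are adjacent if an element of one of $C_j,C_k$ covers an element of the other. Then $\O(P)$ is realized in dimension $(\pw(\Gamma)+1,\,1)$.
\item[(iii).] Dimension $(1,1)$ realizes every finite product whose factors are finite lattices of order dimension at most $2$, or lattices of Young diagrams inside a rectangle. This includes all finite Boolean lattices.
\end{itemize}
\end{theorem}
{\bf Proof.} By Theorem \ref{net}, it suffices to build networks.

\medskip
\n{\bf 1.} View $L$ as an ordered subset of $\{0,\ldots,R\}^d$. Let $\pi(u)$ be the join in $L$ of all $a\in L$ with $a\preceq u$. Then $\pi$ is nondecreasing, and its set of fixed points is $L$. Take the gates $x_i\leftarrow y_i$, $i=1,\ldots,d$, followed by $y_i\leftarrow\pi_i(x)$, $i=1,\ldots,d$. The steady states are given by $x^d=y^d=\pi(x^d)$. This proves (i).

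\medskip
\n{\bf 2.} For (ii), set
\[
D_k=\{j<k:~j\hbox{ is adjacent to some }l\geq k\},\qquad B_k=\{k\}\cup D_{k+1},
\]
with $D_{m+1}=\emptyset$. We use $\max_k|B_k|$ forward wires and one backward wire. Number the chains by the left endpoints of the intervals in an optimal assignment for $\Gamma$. Then every interval indexed by $B_k$ contains the left endpoint of the $k$-th one. Hence $|B_k|\leq\pw(\Gamma)+1$. Idle wires can be added freely.

A vector $h$ with $0\leq h_k\leq|C_k|$ {\it selects} the $h_k$ lowest elements of each $C_k$. Put $Q_k=\bigcup_{j\in D_k}C_j$. Let $\alpha_k$ count the elements of $C_k$ that lie below a selected element of $Q_k$. Let $\beta_k$ count those that lie above no unselected element of $Q_k$. Both are nondecreasing functions of $(h_j)_{j\in D_k}$. The selected set is a down-set if and only if
\begin{equation}\label{ab}
\alpha_k~\leq~h_k~\leq~\beta_k
\end{equation}
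for all $k$. Necessity is clear, and for sufficiency it is enough to check covering pairs.

Moreover, if (\ref{ab}) holds for all indices less than $k$, then $\alpha_k\leq\beta_k$. Otherwise an unselected element of some $C_j$ would lie below a selected element of some $C_{j'}$, with $j,j'\in D_k$. Clearly $j\neq j'$. The smaller of the two indices belongs to $D_l$, where $l=\max\{j,j'\}$. This violates (\ref{ab}) for the index $l$.

For $k=1,\ldots,m$ we now append two gates. Inductively, the forward wires carry the values $h_j$, $j\in D_k$. Choose a wire $x_i$ that does not carry any $h_j$ with $j\in B_k\setminus\{k\}$, and append
\[
x_i~\leftarrow~\max\{\alpha_k,\min\{y,\beta_k\}\},\qquad\hbox{followed by}\qquad y~\leftarrow~x_i.
\]
Call $h_k$ the new value of $x_i$. The two gates impose $h_k=\max\{\alpha_k,\min\{h_k,\beta_k\}\}$. By induction on $k$, this is exactly (\ref{ab}). Every value on a wire is $0$ or one of the $h_k$, so the steady states form $\O(P)$.

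\medskip
\n{\bf 3.} Young diagrams inside a rectangle are the down-sets of a product of two chains. Taking the rows as $C_1,\ldots,C_m$, in their natural order, gives $B_k=\{k\}$. Thus one forward wire suffices in Step 2. For $L\subset\{0,\ldots,R\}^2$, use the four gates
\[
x\leftarrow y,\qquad y\leftarrow\pi_1(x,y),\qquad x\leftarrow\pi_2(x,y),\qquad y\leftarrow x,
\]
whose steady states are given by $z^2=\pi(z^2)$. Finally, if two networks are placed in a row with the gates $x\leftarrow0$ and $y\leftarrow0$ between them, the steady states form the product of the two lattices.
\endproof

\section{Lower bounds on the dimension}
In this section the data are regular, and we write $a=(x_a,y_a)$ for $a\in\St$. The first obstruction comes from watching how the order of $\St$ is revealed as time increases.

\begin{lemma}\label{left}
There exist times $0=t_0<\cdots<t_K=T$ with the following properties, where $a\preceq_kb$ means that $a\preceq b$ on $[0,t_k]$. For all $a,a',b,b'\in\St$:
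\begin{itemize}
\item[(i).] If $y_a(0)\preceq y_b(0)$, then $a\preceq_0b$. If $a\preceq_kb$ and $y_a(t_{k+1})\preceq y_b(t_{k+1})$, then $a\preceq_{k+1}b$.
\item[(ii).] If $a,a'\preceq_kb$ and $y_{a\vee a'}(t_k)\preceq y_b(t_k)$, then $a\vee a'\preceq_kb$.
\item[(iii).] If $a\preceq_kb,b'$ and $y_a(t_k)\preceq y_{b\wedge b'}(t_k)$, then $a\preceq_kb\wedge b'$.
\end{itemize}
\end{lemma}
{\bf Proof.} The first claim holds because $x_a(0)=x_b(0)$. Choose the partition so fine that the map (\ref{Phi}), formed on $[t_k,t_{k+1}]$ with data $x(t_k)$ and $y(t_{k+1})$, is a contraction. Since this map is monotone in its argument and in the data, its unique fixed point is nondecreasing in the data. This gives (i).

For (ii), let $c=a\vee a'$. The functions $z^\flat=\min\{b,c\}$ and $z^\sharp=c$ satisfy (\ref{match}) at $\tau=t_k$. By Lemma \ref{glue}, gluing them yields an upper function $w\succeq a,a'$. Theorem \ref{lattice} gives $c\preceq w$, hence $c\preceq_kb$. Property (iii) is the dual of (ii).
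\endproof

Subspaces of $\F_q^n$ of dimension $1$, $2$, $n-2$ and $n-1$ will be called points, lines, colines and hyperplanes. The number of points, and also of hyperplanes, is $M=(q^n-1)/(q-1)$. The following estimate is of the kind used by F\"uredi and Kahn \cite{FK} to bound the order dimension of a projective plane.

\begin{lemma}\label{count}
Let $n\geq4$, and let $\phi$ be a nondecreasing real function on the subspaces of $\F_q^n$. If a line $\ell$ and a hyperplane $H$ are chosen uniformly among the pairs with $\ell\not\subset H$, then
\[
\mathbb P\big(\phi(\ell)>\phi(H)\big)~\leq~\beta_0~\doteq~\frac{2q^2(1+\ln M)}{M}\,.
\]
The same bound holds for $\mathbb P(\phi(A)>\phi(\Lambda))$, when a point $A$ and a coline $\Lambda$ are chosen uniformly among the pairs with $A\not\subset\Lambda$.
\end{lemma}
{\bf Proof.} List the hyperplanes $H_1,\ldots,H_M$ by nondecreasing value of $\phi$. If $\phi(\ell)>\phi(H_i)$, then $\ell$ is contained in none of $H_1,\ldots,H_i$.

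Let $u,u'$ be independent, uniformly distributed vectors. The events $\{u,u'\in H_j\}$ have probability $q^{-2}$ and are pairwise independent. By Chebyshev's inequality, the probability that none of the first $i$ occurs is at most $q^2/i$. The vectors $u,u'$ span a line not contained in $H_i$ with probability at least $1-q^{-n}-q^{1-n}-q^{-2}>1/2$, and conditionally on this event the line is uniform. Hence
\[
\mathbb P\big(\phi(\ell)>\phi(H)\,\big|\,H=H_i\big)~\leq~2q^2/i.
\]
Averaging over $i$ gives the first bound. The second follows by passing to annihilators and replacing $\phi$ with $-\phi$.
\endproof

We can now prove the main lower bound.

\begin{theorem}\label{proj}
Let $n\geq4$. The lattice of subspaces of $\F_q^n$ is realized in dimension $(M,M)$. Every realization of it satisfies
\begin{equation}\label{low}
\min\{N_1,N_2\}~>~\frac{M}{26\,q^2(1+\ln M)}\,.
\end{equation}
\end{theorem}
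{\bf Proof.} Identifying a subspace with its set of points embeds the lattice in $\{0,1\}^M$. The first claim thus follows from Theorem \ref{real}(i).

For (\ref{low}), identify the subspaces with the elements of $\St$, and set $\beta=N_2\beta_0$. By time reversal, it suffices to prove that $\beta>1/13$. Applying Lemma \ref{count} to each component of $a\mapsto y_a(t)$, we get, for every $t$,
\begin{equation}\label{bad}
\mathbb P\big(y_\ell(t)\not\preceq y_H(t)\big)~\leq~\beta,\qquad\qquad\mathbb P\big(y_A(t)\not\preceq y_\Lambda(t)\big)~\leq~\beta.
\end{equation}
The group $GL_n(\F_q)$ acts transitively on the pairs $\ell\not\subset H$, and also on the pairs $A\not\subset\Lambda$. Hence (\ref{bad}) applies to every random pair of these types whose law is invariant.

\medskip
\n{\bf 1.} Let $\Omega$ be the set of pairs $(A,H)$ formed by a point and a hyperplane with $A\not\subset H$. Put
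\[
E_k~=~\{(A,H)\in\Omega:~A\preceq_kH\},\qquad\qquad\rho_k~=~|E_k|/|\Omega|.
\]
Since $\preceq_K$ is inclusion, $\rho_K=0$. Choose $(A,H)$ uniformly in $\Omega$, and then a uniform line $\ell\supset A$. Since $y_A\preceq y_\ell$, (\ref{bad}) gives $\mathbb P(y_A(t)\not\preceq y_H(t))\leq\beta$. By Lemma \ref{left}(i),
\begin{equation}\label{slow}
\rho_0~\geq~1-\beta,\qquad\qquad\rho_{k+1}~\geq~\rho_k-\beta.
\end{equation}

\n{\bf 2.} Suppose that $(A,H)\in E_k$ and $(A',H)\in\Omega\setminus E_k$. The line $\ell=A+A'$ is the join of $A$ and $\ell\cap H$, both of which are $\preceq_kH$. On the other hand $\ell\not\preceq_kH$, because $A'\subset\ell$. Lemma \ref{left}(ii) yields
\begin{equation}\label{ex1}
y_{A+A'}(t_k)~\not\preceq~y_H(t_k).
\end{equation}
Suppose instead that $(A,H)\in E_k$ and $(A,H')\in\Omega\setminus E_k$. The coline $\Lambda=H\cap H'$ is the meet of $H$ and $\Lambda+A$, both of which are $\succeq_kA$. On the other hand $A\not\preceq_k\Lambda$. Lemma \ref{left}(iii) yields
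\begin{equation}\label{ex2}
y_A(t_k)~\not\preceq~y_{H\cap H'}(t_k).
\end{equation}

\n{\bf 3.} Choose $(A,H)$ and $(A',H')$ independently and uniformly in $\Omega$. Then choose $A''$ uniformly among the points contained in neither $H$ nor $H'$. Such points exist, since a vector space is not the union of two proper subspaces. Consider the path
\[
(A,H)~\longrightarrow~(A'',H)~\longrightarrow~(A'',H')~\longrightarrow~(A',H').
\]
With probability $\rho_k(1-\rho_k)$ it starts in $E_k$ and ends outside $E_k$, and then one of its three steps leaves $E_k$. The law of the path is invariant under $GL_n(\F_q)$, and it remains so after conditioning on a given step being nontrivial. By (\ref{bad}), (\ref{ex1}) and (\ref{ex2}), each step leaves $E_k$ with probability at most $\beta$. Therefore
\begin{equation}\label{gap}
\rho_k(1-\rho_k)~\leq~3\beta\qquad\hbox{for all }k.
\end{equation}

\n{\bf 4.} Assume that $\beta\leq1/13$, and let $k$ be the first index with $\rho_k\leq1/2$. By (\ref{slow}), $k\geq1$ and $\rho_k\geq\frac12-\frac1{13}$. Then $\rho_k(1-\rho_k)\geq\frac14-\frac1{169}>\frac3{13}$, which contradicts (\ref{gap}).
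\endproof

By Theorem \ref{real}(ii), there is no such bound on $\min\{N_1,N_2\}$ for distributive lattices. Their total dimension is controlled by a directed form of the linear induced matching width of a graph \cite{Va}.

\begin{definition}
A cut in a listing of a finite poset $P$ splits it into an initial and a final segment. A matching of size $k$ across the cut consists of elements $p_1,\ldots,p_k$ of one segment and $p'_1,\ldots,p'_k$ of the other, such that $p'_j\leq p_i$ if and only if $i=j$. We denote by $\omega(P)$ the largest $k\geq0$ such that every listing has a cut with a matching of size $k$.
\end{definition}

\begin{theorem}\label{dist}
For every finite poset $P$, one has $\nu(\O(P))\geq\omega(P)$.
\end{theorem}
{\bf Proof.} {\bf 1.} Consider a realization, and identify $\St$ with $\O(P)$. For $p\in P$, define the down-sets
\[
a_p~=~\{p'\in P:~p'\leq p\},\qquad\qquad c_p~=~\{p'\in P:~p'\not\geq p\}.
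\]
Since $a_p\not\preceq c_p$, there is a time $t_p$ with $a_p(t_p)\not\preceq c_p(t_p)$. Every $e\in\St$ satisfies $e\succeq a_p$ if $p\in e$, and $e\preceq c_p$ otherwise. Consequently,
\begin{equation}\label{read}
a_p(t_p)\preceq e(t_p)~\Longrightarrow~p\in e,\qquad\qquad e(t_p)\preceq c_p(t_p)~\Longrightarrow~p\notin e.
\end{equation}
List $P$ by nondecreasing $t_p$, and suppose that some cut has a matching of size $k>N_1+N_2$. After a time reversal if necessary, there is $\tau$ with $t_{p_i}\leq\tau\leq t_{p'_j}$ for all $i,j$. Write $a_i=a_{p_i}$ and $c_j=c_{p'_j}$. Then $a_i\preceq c_j$ whenever $i\neq j$.

\medskip
\n{\bf 2.} Fix a small $\delta>0$. For each of the $N_2$ components of $y$, choose an index $i$ that maximizes this component of $a_i^{-\delta}(\tau)$. Call $I$ the set of chosen indices. For each of the $N_1$ components of $x$, choose an index $j\notin I$ that minimizes this component of $c_j(\tau)$ among the indices outside $I$. Call $J$ the resulting set. Since $k>N_1+N_2$, there is an index $s\notin I\cup J$. Define
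\[
w^-=\begin{cases}\max_{i\in I\cup\{s\}}a_i^{-\delta}&\hbox{on }[0,\tau],\\[1mm]\max_{i\in I}a_i^{-\delta}&\hbox{on }(\tau,T],\end{cases}
\qquad
w^+=\begin{cases}\min_{j\in J}c_j&\hbox{on }[0,\tau],\\[1mm]\min_{j\in J\cup\{s\}}c_j&\hbox{on }(\tau,T].\end{cases}
\]
On each of the two intervals the index sets are disjoint. Hence $w^-\preceq w^+$.

At time $\tau$, the two pieces of $w^+$ have the same $x$-component, by the choice of $J$, and its $y$-component can only jump down. Thus Lemma \ref{glue} applies to $w^+$. Likewise, the two pieces of $w^-$ have the same $y$-component, and its $x$-component can only jump down. Thus the dual of Lemma \ref{glue} applies to $w^-$ and $\Phi_{-\delta}$. By Lemma \ref{between}, there exists $e\in\St$ with
\[
a_s^{-\delta}~\preceq~e\quad\hbox{on }[0,\tau],\qquad\qquad e~\preceq~c_s\quad\hbox{on }[\tau,T].
\]

\n{\bf 3.} Let $\delta\to0$ along a sequence for which $s$ and $e$ do not change. By (\ref{read}), $p_s\in e$ and $p'_s\notin e$. This is impossible, since $e$ is a down-set and $p'_s\leq p_s$.
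\endproof

\begin{corollary}\label{graph}
Let $L_G$ be the lattice of all subgraphs, not necessarily induced or spanning, of a nonempty finite graph $G$. Then
\[
\frac{\pw(G)}6~\leq~\nu(L_G)~\leq~\pw(G)+3.
\]
\end{corollary}
{\bf Proof.} We have $L_G=\O(P)$, where $P$ consists of the vertices and edges of $G$, each edge lying above its endpoints. For the partition into singletons, the graph $\Gamma$ of Theorem \ref{real} is $G$ with every edge subdivided once. Enlarge slightly the intervals of an optimal assignment for $G$, and give each edge a different point in the intersection of the intervals of its endpoints. This shows that $\pw(\Gamma)\leq\pw(G)+1$, and the upper bound follows.

For the lower bound, take any listing of $P$. For a vertex $v$, let $I_v$ be the smallest interval containing the positions of $v$ and of its edges. Adjacent vertices have intersecting intervals, so some position $s$ lies in at least $\pw(G)+1$ of them. If $s$ is the position of a vertex, it is interior to all but at most one of these intervals. If $s$ is the position of an edge $uv$, it is interior to all of them except possibly $I_u$ and $I_v$, and $I_u$ extends to at least one side of $s$. In both cases a cut next to $s$ is crossed by at least $\pw(G)$ intervals.

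Each vertex $v$ whose interval crosses this cut has an edge $e(v)$ on the opposite side. A set $W$ of at least $\pw(G)/2$ such vertices lies on one side. Join each $v\in W$ to the other endpoint of $e(v)$, when that endpoint is in $W$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colorable. The vertices $v$ of a largest color class, together with their edges $e(v)$, form a matching of size at least $\pw(G)/6$. We conclude by Theorem \ref{dist}.
\endproof

\begin{corollary}
There is $c>0$ such that the following holds for all large $s$. Among distributive lattices with at most $s$ elements, the maximum of $\nu$ lies between $c\log s$ and $\log_2s+1$. Among all lattices with at most $s$ elements, it lies between $c\,s^{1/3}/\log s$ and $2s$.
\end{corollary}
{\bf Proof.} By Dilworth's theorem, $P$ splits into $m$ chains, where $m$ is the size of a largest antichain. Since $2^m\leq|\O(P)|$ and $\pw(\Gamma)\leq m-1$, Theorem \ref{real}(ii) gives the first upper bound. A $3$-regular expander $G$ on $n$ vertices has pathwidth at least proportional to $n$ (see \cite{GM}), while $|L_G|\leq2^{5n/2}$. Corollary \ref{graph} gives the first lower bound.

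A lattice with at most $s$ elements has order dimension at most $s$, so $\nu\leq2s$. Finally, $\F_q^5$ has $O(q^6)$ subspaces and $q^4\leq M\leq2q^4$. Apply Theorem \ref{proj}, with $q$ a power of $2$ comparable to $s^{1/6}$.
\endproof

\begin{remark}
We do not determine $\nu(L)$ for every $L$. In particular, we have no complete list of the lattices realized in dimension $(1,1)$. The lower bounds include autonomous systems, but the constructions of Section 3 use time-dependent coefficients.
\end{remark}

\section{An application to mean field games}
Let $N_1=N_2=d$, let $f,g$ satisfy {\bf (A)} and {\bf (M)}, let $\lambda$ be as in Section 2, and fix $\kappa>0$. Each of a continuum of players chooses a control $u\in L^2([0,T],\R^d)$ in order to minimize
\begin{equation}\label{cost}
J[u]~=~\int_0^T\Big\{\frac\kappa2|u|^2-\big(\lambda c-g(t,b,c)\big)\cdot X\Big\}\,dt-\bar y\cdot X(T),
\end{equation}
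subject to
\begin{equation}\label{dyn}
\dot X~=~\lambda(b-X)+f(t,b,c)+\kappa u,\qquad X(0)=\bar x.
\end{equation}
Here $b(t)$ and $c(t)$ are the averages of the states and of the controls of all players.

Given continuous $(b,c)$, the cost is a strictly convex quadratic function of $u$. Its minimizer $\tilde c$ and the corresponding trajectory $\tilde b$ solve
\[
\begin{aligned}
-\dot{\tilde c}+\lambda\tilde c&~=~\lambda c-g(t,b,c),&\qquad\tilde c(T)&=\bar y,\\
\dot{\tilde b}+\lambda\tilde b&~=~\lambda b+f(t,b,c)+\kappa\tilde c,&\qquad\tilde b(0)&=\bar x.
\end{aligned}
\]
The best reply map $\Psi(b,c)=(\tilde b,\tilde c)$ is therefore order preserving.

\begin{definition}[Stable Equilibrium]
An equilibrium of (\ref{cost})--(\ref{dyn}) is a fixed point of $\Psi$. It is nondegenerate if $1$ is not an eigenvalue of $D\Psi$, and linearly stable if $D\Psi$ has spectral radius $<1$.
\end{definition}
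A linearly stable equilibrium is asymptotically stable under iteration of the best reply, which is the notion of stability considered in \cite{BNR,BN}.

\begin{theorem}
Consider the games (\ref{cost})--(\ref{dyn}) in $\R^d$ whose equilibria are all nondegenerate. A finite lattice is isomorphic to the set of linearly stable equilibria of such a game if and only if it is realized in dimension $(d,d)$. In particular:
\begin{itemize}
\item[(i).] Every finite lattice occurs for some $d$, and the lattices of Theorem \ref{real}(iii) occur for $d=1$.
\item[(ii).] No fixed $d$ produces all finite distributive lattices, since $L_G$ requires $d\geq\pw(G)/12$.
\end{itemize}
\end{theorem}
{\bf Proof.} {\bf 1.} The equilibria are the solutions of
\begin{equation}\label{mfg}
\dot b~=~f(t,b,c)+\kappa c,\qquad\dot c~=~g(t,b,c),\qquad b(0)=\bar x,\quad c(T)=\bar y.
\end{equation}
Since $g$ is bounded, $c$ stays in a compact set independent of $\kappa$. We can thus replace the term $\kappa c$ by $\kappa\vartheta(c)$ without changing the solutions or their linearizations. Here $\vartheta$ is a smooth, bounded, nondecreasing truncation, acting on each component and equal to the identity near that set. The system then satisfies {\bf (A)} and {\bf (M)}.

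At an equilibrium, the linearization of (\ref{mfg}) with zero data reads $v=D\Psi\,v$. With data $\one$ it reads $v=D\Psi\,v+h'$, where $h'\succeq h$. Hence the two notions of nondegeneracy agree. By the proof of Lemma \ref{stab}, the linearly stable equilibria are exactly the stable solutions of (\ref{mfg}). This proves the ``only if'' part.

\medskip
\n{\bf 2.} Conversely, let $f,g,\bar x,\bar y$ realize $L$. As $\kappa\to0$, the shooting map of the truncated system converges to that of (\ref{ode}), uniformly and in $C^1_{\rm loc}$. For small $\kappa$, the solutions $a_\kappa$ of (\ref{mfg}) are therefore nondegenerate and in bijection with the solutions $a$ of (\ref{ode})--(\ref{bc}). By Lemma \ref{stab}, each $v_a$ is either strictly positive or has a component that is negative somewhere. Hence $a_\kappa$ is stable if and only if $a$ is.

A relation $a\not\preceq a'$ persists by continuity. Suppose that $a\preceq a'$ are stable, and let $\widehat\Phi$ be the map (\ref{Phi}) for the truncated system. In the norm weighted by $v_a$, the map $\Phi$ is a contraction of a small ball around $a$ into itself. The same is true of $\widehat\Phi$ for small $\kappa$, and likewise near $a'$. Hence
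\[
a_\kappa~=~\lim_{k\to\infty}\widehat\Phi^k(a)~\preceq~\lim_{k\to\infty}\widehat\Phi^k(a')~=~a'_\kappa.
\]
The linearly stable equilibria thus form a copy of $L$. Statements (i) and (ii) now follow from Theorem \ref{real} and Corollary \ref{graph}.
\endproof

\end{document}
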